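# SP-Tsallis-INF: Best-of-Both-Worlds Linear Contextual Bandits with the Optimal Margin Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider *Best-of-Both-Worlds* (BoBW) algorithms for linear contextual bandits with i.i.d. contexts. Under a *margin condition* with parameter $\beta$, Kato and Ito (2025) obtain $\widetilde O(T^{1/(2+\beta)})$ regret in the stochastic regime and ask whether the dependence on $T$ can be improved. We propose the *Span-Penalized (SP)-Tsallis-INF*. Its regret is $O(\sqrt{dT\log K})$ in the adversarial regime and $O(T^{1/(2+2\beta)}\log^2T)$ on **every** fixed stochastic instance satisfying the margin condition. Neither finite context support nor feature diversity is required. The new exponent is optimal: on one fixed instance, every algorithm with $O(\sqrt T)$ worst-case regret incurs $\Omega(T^{1/(2+2\beta)})$ regret for infinitely many $T$. We also determine the trade-off between this fixed-instance exponent and the exponent that holds uniformly over the margin class.

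## 1 Introduction

In a linear contextual bandit, a decision-maker repeatedly observes a context, selects an arm, and incurs a loss whose mean is linear in a known feature. The regression coefficient is fixed in the stochastic regime and changes arbitrarily in the adversarial regime. A BoBW algorithm (Bubeck and Slivkins, 2012) must perform well in both without being told which one it faces.

With continuous contexts, the gap between the two best arms is rarely bounded away from zero. The margin condition requires only that a gap below $\tau$ have probability $O(\tau^\beta)$. Kato and Ito (2025) analyze Follow-The-Regularized-Leader (FTRL) under this condition and obtain the exponent $1/(2+\beta)$. Their conclusion leaves its improvement open.

This study lowers the exponent to $1/(2+2\beta)$ on every fixed instance and shows that no BoBW algorithm can lower it further. For $\beta=1$, the rate falls from $T^{1/3}$ to $T^{1/4}$, up to logarithms.

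The idea is that directions spanned by the features of optimal arms are learned at no cost, while the other directions require exploration. An algorithm that is allowed $\sqrt T$ adversarial regret can afford a bias of total size $\sqrt T$ against arms outside that span. Placed on the right contexts, this bias acts like a positive gap.

### 1.1 Problem setting

There are $T\ge3$ rounds, $K\ge2$ arms, a context space $\mathcal X$, and a known feature map $\phi:[K]\times\mathcal X\to\mathbb R^d$ with range $\mathcal Z$. Let $\mathcal F_{t-1}$ be the history before round $t$. Round $t$ proceeds as follows:

1. Nature selects $\theta_t$ and the decision-maker selects a policy $\pi_t(\cdot\mid\cdot)$, both based on $\mathcal F_{t-1}$.
2. A context $X_t\sim\mathcal G$ is drawn independently of the past.
3. The decision-maker draws $A_t\sim\pi_t(\cdot\mid X_t)$ and observes $\ell_t(A_t,X_t)$.

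**Assumption 1.1 (Linear models).** $\mathbb E[\ell_t(a,X_t)\mid\mathcal F_{t-1},X_t,A_t]=\langle\phi(a,X_t),\theta_t\rangle$ for all $a$.

For $\rho:\mathcal X\to[K]$, define
$$R_T(\rho)=\mathbb E\sum_{t=1}^T\big(\ell_t(A_t,X_t)-\ell_t(\rho(X_t),X_t)\big),\qquad R_T=\sup_\rho R_T(\rho).$$

### 1.2 Contributions

Our main result is the $\widetilde O(T^{1/(2+2\beta)})$ bound (Theorem 4.3), together with a lower bound that matches it up to $\log^2T$ (Theorem 4.5). Its lower-order term depends on the instance. Such a dependence is unavoidable, because Theorem 4.5 also rules out exponents below $1/(2+\beta)$ uniformly over the margin class.

When the optimal features span $\mathbb R^d$, the same algorithm has regret of order $T^{(1-\beta)/2}$ for $\beta<1$, $\log T$ for $\beta=1$, and $1$ for $\beta>1$.

The algorithm is built from a routine called $\mathsf{Base}$. Used alone, this routine improves Theorems 4.2–4.4 of Kato and Ito (2025). It replaces their factor $L\sqrt K$ by at most $\log(KS)$, where $S\le L$ is the number of contexts and $1/L$ is the smallest context probability. It also removes their exploration parameter.

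**Table 1.** Orders of regret. Dependence on $\beta$, $\Delta_*$ and exploration parameters is omitted. $O_*$ and $o_*$ allow instance-dependent constants.

| | Adversarial | Margin, $\beta<\infty$ | Positive gap, finite support |
|---|---|---|---|
| LC-Tsallis-INF (Kato and Ito, 2025) | $\sqrt{d\sqrt KT}$ | $(Ld\sqrt K\log T)^{\frac{1+\beta}{2+\beta}}T^{\frac1{2+\beta}}$ | $Ld\sqrt K\log T$ |
| Shannon FTRL (their Appendix D) | $\widetilde O(\sqrt{dT})$ | $\widetilde O_*(T^{\frac1{2+\beta}})$ | $d\log(KT)\log T$ |
| $\mathsf{Base}(\mathbb R^d,0)$ | $\sqrt{dT\log K}$ | $(d\log K)^{\frac{1+\beta}{2+\beta}}T^{\frac1{2+\beta}}$ | $d\log(KS)\log T$ |
| **SP-Tsallis-INF** | $\sqrt{dT\log K}$ | $\big(d\log(KT)\log T+o_*(1)\big)T^{\frac1{2+2\beta}}$ | $O_*(\log T)$ |
| **Lower bound** | if $O(\sqrt T)$ | $T^{\frac1{2+2\beta}}$ infinitely often | |

### 1.3 Related work

The closest work is Kato and Ito (2025). Kuroki et al. (2024) give BoBW bounds under a positive gap, partly through the reduction of Dann et al. (2023). Zhao and Tan (2026) obtain instance-dependent BoBW bounds for a fixed action set. The purely adversarial problem was studied by Neu and Olkhovskaya (2020), and with unknown $\mathcal G$ by Liu et al. (2023) and van Erven et al. (2025).

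Purely stochastic algorithms attain fast margin rates under diversity assumptions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Li et al., 2021). The importance of the span of the optimal features was identified by Hao et al. (2020) and Papini et al. (2021), who exploit the case in which it equals $\mathbb R^d$. We allow an arbitrary span.

We borrow several tools:

- The ghost-sample analysis is from Neu and Olkhovskaya (2020).
- The self-bounding technique is from Wei and Luo (2018) and Zimmert and Seldin (2021).
- Our learning rates are an implicit, two-group form of the stability-penalty matching of Ito et al. (2024), who also use Tsallis exponents near one and a dyadic grouping of rounds.
- Offsetting estimation bias by a quadratic bonus follows Luo et al. (2021) and Dai et al. (2023).

The trade-off in Section 4.2 is related in spirit to Hodges' superefficient estimator and to the regret frontier of Lattimore (2015).

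**Notation.** $\mathbb E_X$ integrates over an independent $X\sim\mathcal G$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. We write $\|y\|_M^2=y^\top My$ and $\log_+=\max\{1,\log\}$. From Section 2 on, $O(\cdot)$ hides absolute constants, whereas $O_*(\cdot)$ and $o_*(\cdot)$ may depend on the parameters $(d,K,\beta,\Delta_*,\lambda_+)$ and on nothing else.

## 2 Preliminaries

### 2.1 Boundedness of variables

**Assumption 2.1 (Bounded loss).** The set $\mathcal Z$ is bounded, $|\ell_t(a,x)|\le1$, and $|\langle\varphi,\theta_t\rangle|\le1$ for all $\varphi\in\mathcal Z$.

### 2.2 Assumptions on contexts

**Assumption 2.2 (Contextual distribution).** $\mathcal G$ is known: we can sample from it and evaluate expectations under it.

Assumptions 1.1, 2.1 and 2.2 are in force throughout. For a policy $\pi$, let
$$\Sigma(\pi)=\mathbb E_X\sum_a\pi(a\mid X)\phi(a,X)\phi(a,X)^\top.$$
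After restricting to a subspace and discarding a null set of contexts, we may assume that $\Sigma(\pi)$ is invertible whenever all $\pi(a\mid x)$ are positive.

If $\mathcal X$ is finite, we may set $S=|\mathcal X|$, $g(x)=\mathbb P(X=x)$ and $\delta=1/(2+\log(KS))$. For any $\mathcal X$, we may instead set $S=\infty$ and $\delta=0$, and read every power with exponent $\pm\delta$ as $1$.

### 2.3 DGP: stochastic and adversarial regimes

We consider three data-generating processes (DGPs).

**(1) Adversarial regime.** The sequence $\theta_t$ is not restricted further.

**(2) Stochastic regime with a margin condition.** Here $\theta_t$ is constant, $\rho^*(x)$ is an optimal arm, and $\Delta(x)\in[0,2]$ is the gap to the second-best arm. For some $\Delta_*>0$ and $\beta\in(0,\infty]$,
$$\mathbb P(\Delta(X)\le\tau)\le\tfrac12(\tau/\Delta_*)^\beta\qquad\text{for all }\tau\in[0,\Delta_*].\tag{1}$$
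For $\beta=\infty$, this means $\Delta(X)\ge\Delta_*$ almost surely. Condition (1) implies $\Delta_*\le2$ and, for finite $\beta$, that $\mathbb P(\Delta(X)<\tau)\le(\tau/\Delta_*)^\beta$ for all $\tau>0$. With
$$r(\pi)=\mathbb E_X\big[\Delta(X)\big(1-\pi(\rho^*(X)\mid X)\big)\big],\qquad r_t=r(\pi_t),$$
we have $R_T=R_T(\rho^*)\ge\mathbb E\sum_tr_t$.

**(3) Adversarial regime with a self-bounding constraint.** There are a map $\rho^*$, a function $\Delta:\mathcal X\to[0,2]$ satisfying (1), and $C\ge0$ such that $R_T\ge\mathbb E\sum_tr_t-C$. The corresponding regime of Kato and Ito (2025) is covered by $\Delta\equiv\Delta_*$ and $\beta=\infty$.

In regimes (2) and (3), let $\phi^*(x)=\phi(\rho^*(x),x)$ and $\Sigma_*=\mathbb E_X[\phi^*\phi^{*\top}]$. Let $V_*$ be the range of $\Sigma_*$, so that $\phi^*(X)\in V_*$ almost surely. For a subspace $V$, define
$$\lambda(V)=\max\{\lambda\in[0,1]:\Sigma_*\succeq\lambda\varphi\varphi^\top\text{ for all }\varphi\in\mathcal Z\cap V\}.$$
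Set $\lambda_+=\lambda(V_*)$ and $\lambda_*=\lambda(\mathbb R^d)$. Since $\mathcal Z$ is bounded, **$\lambda_+>0$ holds on every instance**. In contrast, $\lambda_*>0$ holds exactly when $V_*=\mathbb R^d$. The algorithm knows none of $\beta,\Delta_*,C,V_*,\lambda_+,\lambda_*$.

## 3 Algorithm: SP-Tsallis-INF

We first define the routine $\mathsf{Base}(V,\varepsilon)$ for a subspace $V$ and a budget $\varepsilon\in[0,1]$. Arm $a$ is *inner* at $x$ if $\phi(a,x)\in V$, and *outer* otherwise. We write $i(a,x)\in\{\mathrm{in},\mathrm{out}\}$ for its group. A map $\rho$ is inner if $\rho(X)$ is almost surely inner.

In round $t$, the routine holds a policy $\pi_t$ and inverse learning rates $B_t^{\rm in},B_t^{\rm out}\ge24$.

### 3.1 Regression coefficient and loss estimators

Let $\Sigma_t=\Sigma(\pi_t)$ and $\widehat\theta_t=\Sigma_t^{-1}\phi(A_t,X_t)\ell_t(A_t,X_t)$. Define
$$m_t(x)=\sum_{a\text{ inner}}\pi_t(a\mid x)\phi(a,x),\qquad v_t(a,x)=\|\phi(a,x)-m_t(x)\|^2_{\Sigma_t^{-1}},\qquad\eta_t(a,x)=\frac{(g(x)\pi_t(a\mid x))^\delta}{B_t^{i(a,x)}}.$$
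Suppressing $(a,x)$, the loss estimator is
$$\widehat\ell_t=\begin{cases}\max\big\{\langle\phi-m_t,\widehat\theta_t\rangle,\,-\frac1{12\eta_t}\big\}-3\eta_tv_t&\text{if }3\eta_tv_t\le2,\\[2pt]-2&\text{otherwise.}\end{cases}$$
The clipping and the bonus replace forced exploration.

Let $w_t(x)=\sum_{a\text{ outer}}\pi_t(a\mid x)$. The *span penalty* $b_t$ attains
$$P_t=\max\big\{\mathbb E_X[b(X)w_t(X)]\ :\ b:\mathcal X\to[0,1],\ \mathbb E_Xb(X)\le\varepsilon\big\}.\tag{2}$$
Explicitly, $b_t$ equals $1$ above the upper $\varepsilon$-quantile of $w_t(X)$, $0$ below it, and a suitable constant at it. We set
$$y_t(a,x)=\widehat\ell_t(a,x)+b_t(x)\mathbb 1\{a\text{ is outer at }x\},\qquad L_t=\sum_{s\le t}y_s.$$

### 3.2 FTRL with Tsallis entropy regularization

Let $f(p)=(p-p^{1-\delta})/\delta$, with $f(p)=p\log p$ when $\delta=0$. Then $f\le0$ on $[0,1]$ and $f(0)=f(1)=0$. The policy is the following minimizer over the simplex:
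$$\pi_t(\cdot\mid x)=\arg\min_p\big\{\langle L_{t-1}(\cdot,x),p\rangle+\psi_{t,x}(p)\big\},\qquad\psi_{t,x}(p)=g(x)^{-\delta}\sum_aB_t^{i(a,x)}f(p_a).\tag{3}$$
For each group $i$, define
$$z_t^i=\mathbb E_X\sum_{a:\,i(a,X)=i}g^\delta\pi_t^{1+\delta}v_t,\qquad h_t^i=-\mathbb E_X\sum_{a:\,i(a,X)=i}g^{-\delta}f(\pi_t).$$
Starting from $B_0^i=24$, we choose $B_t^i\ge B_{t-1}^i$ such that
$$(B_t^i-B_{t-1}^i)\,h_t^i=z_t^i/B_t^i,\qquad i\in\{\mathrm{in},\mathrm{out}\}.\tag{4}$$
Both sides depend on $B_t$ through (3). We use the solution given by Lemma A.2.

### 3.3 Estimation of $V_*$

**Algorithm 1 (SP-Tsallis-INF).** The parameter is $\varepsilon\in(0,T^{-1/2}]$, with default value $T^{-1/2}$.

1. Run $\mathsf{Base}(\mathbb R^d,0)$ for $n=\lceil\sqrt T\rceil$ rounds, and let $\bar\pi=\frac1n\sum_{t\le n}\pi_t$.
2. Draw $N=\lceil\log^2T\rceil$ independent pairs $X\sim\mathcal G$, $a\sim\bar\pi(\cdot\mid X)$. Let $\widehat V$ be the span of their features.
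3. Run a fresh copy of $\mathsf{Base}(\widehat V,\varepsilon)$ for the remaining rounds.

## 4 Regret analysis for the SP-Tsallis-INF

All our upper bounds follow from one inequality. They are proved in Appendix B.

**Theorem 4.1 (General regret bound).** Consider $\mathsf{Base}(V,\varepsilon)$ and let $Q^i=\sum_{t\le T}z_t^i/B_t^i$. For every $\rho$,
$$R_T(\rho)\le720\log K+\mathbb E\Big[25(Q^{\rm in}+Q^{\rm out})-\frac34\sum_{t=1}^TP_t\Big]+\varepsilon T\,\mathbb 1\{\rho\text{ is not inner}\}.$$

Thus the span penalty costs at most $\varepsilon T$ against any comparator and yields a negative term against an inner one.

### 4.1 Regret upper bound in each regime

**Theorem 4.2 (Adversarial regime).** Both the SP-Tsallis-INF and $\mathsf{Base}(\mathbb R^d,0)$ satisfy $R_T=O(\sqrt{dT\log K})$.

For the other regimes, let $\Lambda=\log K+\min\{\beta,\log S\}$ and
$$\mathfrak R_T(D,\lambda)=\int_0^T\min\left\{\sqrt{\frac{d\Lambda}t},\ D\Big(\frac{d\Lambda}{D^2t}\Big)^{\frac{1+\beta}{2+\beta}},\ D\Big(\frac{\Lambda}{\lambda D^2t}\Big)^{\frac{1+\beta}2}\right\}dt.$$
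The third entry is $\infty$ if $\lambda=0$. If $\beta=\infty$, the second exponent is $1$, and the third entry is $\infty$ for $t\le\Lambda/(\lambda D^2)$ and $0$ afterwards. Bounds involving $\mathfrak R_T$ are asserted when $\Lambda<\infty$. Integration gives
$$\mathfrak R_T(D,\lambda)\le\begin{cases}(2+\beta)D^{-\frac\beta{2+\beta}}(d\Lambda)^{\frac{1+\beta}{2+\beta}}T^{\frac1{2+\beta}}&\text{if }\beta<\infty,\\[2pt]\frac{3d\Lambda}D\log_+\frac{D^2T}{d\Lambda}&\text{if }\beta=\infty.\end{cases}\tag{5}$$
If $\lambda>0$, the third entry shows that $\mathfrak R_T$ grows at most as $T^{(1-\beta)/2}$ for $\beta<1$, at most as $\log T$ for $\beta=1$, and is bounded for $\beta>1$.

The next theorem is our main result.

**Theorem 4.3 (Stochastic regime with a margin condition).** The SP-Tsallis-INF satisfies the following.

**(i)** For every $\beta\in(0,\infty)$,
$$R_T\le O\left(\frac{d\log(KT)\log T}{(\varepsilon\Delta_*^\beta)^{1/(1+\beta)}}\right)+o_*\big(T^{\frac1{2+2\beta}}\big).$$
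In particular, the default $\varepsilon=T^{-1/2}$ gives
$$\boxed{R_T\le O\Big(d\,\Delta_*^{-\frac\beta{1+\beta}}\log(KT)\log(T)\;T^{\frac1{2+2\beta}}\Big)+o_*\big(T^{\frac1{2+2\beta}}\big).}$$

**(ii)** For every $\beta\in(0,\infty]$, $R_T=O_*\big(1+\mathfrak R_T(\Delta_*,\lambda_*)\big)$.

**(iii)** If the algorithm is run with $S=\infty$, then $R_T=O\big(\varepsilon T+\mathfrak R_T(\Delta_*,0)+\log K\big)$.

Part (ii) retains logarithmic regret for finite supports with a positive gap. It also gives the three fast rates of Section 1.2 when $V_*=\mathbb R^d$.

**Theorem 4.4 (Adversarial regime with a self-bounding constraint).** For every $\nu\in(0,1]$, $\mathsf{Base}(\mathbb R^d,0)$ satisfies
$$R_T=O\big(\mathfrak R_T(\nu\Delta_*,\lambda_*)+\nu C+\log K\big).$$

For $\beta=\infty$ and finite $S$, take $\nu^2=\min\{1,\,d\Lambda\log_+(\Delta_*T/C)/(\Delta_*C)\}$, or $\nu=1$ if $C=0$. Then (5) gives
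$$R_T=O\left(\frac{d\log(KS)}{\Delta_*}\log T+\sqrt{\frac{Cd\log(KS)}{\Delta_*}\log_+\frac{\Delta_*T}C}\right).$$

### 4.2 Regret lower bound

**Theorem 4.5 (Lower bound on a fixed instance).** Let $\beta\in(0,\infty)$, $\Delta_*\le1/8$ and $d=K=2$. There exist $\mathcal G$, $\phi$ and coefficients $\theta^{(0)},\theta^{(1)},\dots$, each defining a stochastic instance that satisfies (1), with the following property. Let $\alpha\in(0,1)$ and $M>0$. If an algorithm, which may know $T$, has $R_T\le MT^\alpha$ on all these instances for all $T$, then on $\theta^{(0)}$,
$$\limsup_{T\to\infty}\ R_T\big/T^{\frac{1-\alpha}{1+\beta}}>0.$$

The proof is in Appendix C. The theorem has three consequences.

- Taking $\alpha=1/2$ shows that the exponent in Theorem 4.3(i) is optimal among BoBW algorithms.
- No uniform exponent $\alpha<1/(2+\beta)$ is possible, since then $(1-\alpha)/(1+\beta)>\alpha$.
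- For each $\alpha\in[\frac1{2+\beta},\frac12]$, take $\varepsilon=T^{\alpha-1}$ and $S=\infty$. Theorem 4.3(i) and (iii) give the fixed-instance exponent $(1-\alpha)/(1+\beta)$ and the uniform exponent $\alpha$. Hence the whole trade-off is attained.

### 4.3 Discussion

**Need for a new algorithm.** Suppose that an algorithm has regret $T^{1/(2+\beta)}\mathrm{polylog}(T)$ uniformly in the coefficient, as in Appendix D of Kato and Ito (2025). Letting $\alpha\downarrow1/(2+\beta)$ in Theorem 4.5 shows that its exponent on $\theta^{(0)}$ is also $1/(2+\beta)$. A sharper analysis of such an algorithm therefore cannot give Theorem 4.3(i).

**Context support.** A fixed finite instance satisfying (1) has a positive gap. The new exponent therefore matters for infinite supports and for families of finite supports with $L\to\infty$. Theorem 4.3(i) involves neither $L$ nor $S$.

**The lower-order term.** With $N=\lceil\log^2T\rceil$, our bound on this term may become negligible only when $\log T$ is of order $d/\lambda_+$. If $\beta\ge1$, the same proof works with $N=\lceil T^{1/13}\rceil$, and the dependence on $d$ and $1/\lambda_+$ becomes polynomial.

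**Implementation.** Algorithm 1 uses $T$. Restarting at powers of two removes this requirement and preserves Theorem 4.2 and the boxed bound up to a factor depending on $\beta$. Besides the matrices $\Sigma(\pi)$ required by Kato and Ito (2025), we evaluate the quantities in (2) and (4) under $\mathcal G$. We make no claim about running time.

## 5 Conclusion

The best exponent that a BoBW algorithm can attain on every fixed instance with margin parameter $\beta$ is $1/(2+2\beta)$. The SP-Tsallis-INF attains it without knowing $\beta$, while keeping $O(\sqrt{dT\log K})$ adversarial regret. Removing the factor $\log^2T$ and the knowledge of $\mathcal G$ from this guarantee is left for future work.

## Appendix A. Preliminaries for the proofs of Theorems 4.1–4.4

We drop $t$ and $x$ when they are clear and write $\pi_a=\pi(a\mid x)$. For a policy $\pi$, let $u(x)=1-\pi(\rho^*(x)\mid x)$ and
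$$u=\mathbb E_Xu(X),\qquad w=\mathbb E_Xw(X),\qquad s=\min\big\{1,(r(\pi)/\Delta_*)^{\beta/(1+\beta)}\big\}.$$

### A.1 Upper bounds of $z_t^i$

**Lemma A.1.** For any policy with positive entries, $z^{\rm in}\le4d$ and $z^{\rm out}\le4dw^\delta$. If $\rho^*$ is inner, then $w\le u$ and
$$z^{\rm in}\le2u^\delta\min\{d,\,5u/\lambda(V)\}.$$

*Proof.* Let $\widetilde\phi_a=\phi_a\mathbb 1\{a\text{ inner}\}$, so that $m=\sum_a\pi_a\widetilde\phi_a$. We have $\mathbb E_X\sum_a\pi_a\|\phi_a\|_{\Sigma^{-1}}^2=d$, and Jensen's inequality gives $\mathbb E_X\|m\|_{\Sigma^{-1}}^2\le d$. Hence $\mathbb E_X\sum_a\pi_av_a\le4d$. When $\delta>0$, we also have $g\pi_a\le1$ for all arms and $g\pi_a\le w$ for outer arms. This proves the first two claims.

Now let $\rho^*$ be inner. Then $w(X)\le u(X)$ almost surely. Put $a^*=\rho^*(x)$ and $\widetilde v_a=\|\widetilde\phi_a-m\|^2_{\Sigma^{-1}}$, which equals $v_a$ for inner arms. Since $\sum_a\pi_a(\widetilde\phi_a-m)=0$, Cauchy–Schwarz gives
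$$\pi_{a^*}^2\widetilde v_{a^*}\le u(x)\sum_{a\ne a^*}\pi_a\widetilde v_a.$$
Adding $u(x)\pi_{a^*}\widetilde v_{a^*}$ to both sides yields $\pi_{a^*}\widetilde v_{a^*}\le u(x)\sum_a\pi_a\widetilde v_a$. Every other arm has $\pi_a\le u(x)$, so
$$\sum_a\pi_a^{1+\delta}\widetilde v_a\le2u(x)^\delta\sum_a\pi_a\widetilde v_a.$$
Because $(g(x)u(x))^\delta\le u^\delta$, we obtain
$$z^{\rm in}\le2u^\delta\operatorname{tr}(\Gamma\Sigma^{-1}),\qquad\Gamma=\mathbb E_X\operatorname{Cov}_{a\sim\pi}(\widetilde\phi_a)\preceq\Sigma.$$
In particular, the trace is at most $d$.

For the other bound, let $E=\mathbb E_X[u(X)\phi^*\phi^{*\top}]$ and $H=\Sigma+E\succeq\Sigma_*$. The definition of $\lambda(V)$ gives $\|\widetilde\phi_a\|_{H^{-1}}^2\le1/\lambda(V)$. Since $\Gamma\preceq\Sigma$ and $\Sigma^{-1}\succeq H^{-1}$,
$$\operatorname{tr}(\Gamma\Sigma^{-1})\le\operatorname{tr}(\Gamma H^{-1})+\operatorname{tr}\big(\Sigma(\Sigma^{-1}-H^{-1})\big)=\operatorname{tr}(\Gamma H^{-1})+\operatorname{tr}(EH^{-1}).$$
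The last term is at most $u/\lambda(V)$. The preceding term is at most $4u/\lambda(V)$, because $\Gamma\preceq\mathbb E_X\sum_{a\ne a^*}\pi_a(\widetilde\phi_a-\phi^*)(\widetilde\phi_a-\phi^*)^\top$. ∎

### A.2 Learning rates

**Lemma A.2.** Equations (3)–(4) have an $\mathcal F_{t-1}$-measurable solution. For fixed $V$ and $t$, all quantities in the routine are bounded by deterministic constants. Moreover, for every $I\subseteq[T]$,
$$\sum_{t\in I}\frac{z_t^i}{B_t^i}\le2\sqrt{\max_{t\in I}h_t^i\cdot\sum_{t\in I}z_t^i}.\tag{6}$$

*Proof.* Suppose inductively that $L_{t-1}$ and $B_{t-1}$ are bounded. The policy in (3) is positive and continuous in $B=(B^{\rm in},B^{\rm out})$. By dominated convergence,
$$F^i(B)=B^i(B^i-B_{t-1}^i)h^i-z^i$$
is continuous on the box $\prod_i[B_{t-1}^i,M]$. On the face $B^i=B_{t-1}^i$, we have $F^i\le0$.

On the face $B^i=M$, the optimality condition of (3) gives, for $a$ in group $i$ and any $a'$,
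$$f'(\pi_a)=(B^{i(a',x)}/M)f'(\pi_{a'})+\xi,\qquad|\xi|\le2\sup|L_{t-1}|/M.$$
Take $a'$ to be a most likely arm and then a least likely arm. Up to the error $\xi$, this places $f'(\pi_a)$ between $\min\{0,f'(1/K)\}$ and $\max\{0,f'(1/2)\}$. The function $f'$ increases from $-\infty$ to $f'(1)=1$. For large $M$, therefore, $\pi_a$ stays in a fixed compact subinterval of $(0,1)$.

If group $i$ is almost surely empty, then $F^i\equiv0$. Otherwise $h^i$ is bounded away from zero on this face, while $z^i\le4d$. In both cases, $F^i\ge0$ there for a large deterministic $M$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if each coordinate has these opposite signs on the corresponding pair of faces. We take the lexicographically smallest zero. Then $B_t$ is bounded and $\pi_t$ is uniformly positive. Hence $\Sigma_t^{-1}$ and $L_t$ are bounded, which completes the induction.

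Finally, let $\bar h=\max_{t\in I}h_t^i$, which is positive unless the group is almost surely empty. Equation (4) gives $(B_t^i)^2-(B_{t-1}^i)^2\ge z_t^i/\bar h$ for $t\in I$. Thus $(B_t^i)^2\ge\sum_{t'\in I,\,t'\le t}z_{t'}^i/\bar h$. Now (6) follows from the elementary inequality $\sum_kc_k/\sqrt{c_1+\dots+c_k}\le2\sqrt{\sum_kc_k}$. ∎

### A.3 Loss estimator and Bregman divergence

**Lemma A.3.** Let $\mu=\langle\phi-m_t,\theta_t\rangle\in[-2,2]$. For each $(a,x)$,
$$\eta\widehat\ell\ge-\tfrac16,\qquad\mu-6\eta v\le\mathbb E_t\widehat\ell\le\mu,\qquad\mathbb E_t\widehat\ell^{\,2}\le3v.$$

*Proof.* The first claim follows from $\widehat\ell\ge-1/(12\eta)-2$ and $\eta\le1/24$. If $3\eta v>2$, the others follow from $\widehat\ell=-2$ and $4<6\eta v\le v$.

Otherwise, let $Y=\langle\phi-m_t,\widehat\theta_t\rangle$. By the definition of $\Sigma_t$, we have $\mathbb E_tY=\mu$ and $\mathbb E_tY^2\le v$. For $c>0$,
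$$0\le\max\{Y,-c\}-Y\le Y^2/(4c).$$
Taking $c=1/(12\eta)$ gives $\mu-3\eta v\le\mathbb E_t\widehat\ell\le\mu$. Finally, $\widehat\ell^{\,2}\le2Y^2+2(3\eta v)^2\le2Y^2+12\eta v\le2Y^2+v$. ∎

**Lemma A.4.** Let $q\in(0,1]$, $B>0$, $\eta=q^\delta/B$ and $\eta y\ge-1/6$. Let $D_f$ be the Bregman divergence of $f$. For all $p\ge0$,
$$y(q-p)-BD_f(p,q)\le3\eta qy^2.$$

*Proof.* Since $\delta\le1/2$, we have $Bf''(p)=B(1-\delta)p^{-1-\delta}\ge1/(6\eta q)$ on $(0,2q]$. The left side of the claim is concave in $p$, and its derivative at $2q$ is at most $-y-1/(6\eta)\le0$. It therefore suffices to consider $p\le2q$. There the left side is at most $y(q-p)-(p-q)^2/(12\eta q)\le3\eta qy^2$. ∎

### A.4 Margin condition and upper bounds of $h_t^i$

**Lemma A.5.** Let $h=h^{\rm in}+h^{\rm out}$. For every policy:

- (a) $h\le30\log K$.
- (b) $h^{\rm out}=O\big(\log(KT)\max\{w,1/T\}^{1-\delta}\big)$.
- (c) Under (1), $u\le2s$ and $h=O(\Lambda s^{1-\delta})$.

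*Proof.* Let $\gamma>0$ satisfy $\delta\le\gamma\le1/(2+\log K)$. Since $(p^{-\gamma}-1)/\gamma$ is nondecreasing in $\gamma$, we have $-f(p)\le(p^{1-\gamma}-p)/\gamma$. Sum over the arms, and use concavity, $K^\gamma\le e$ and $\pi_{\rho^*(x)}^{1-\gamma}\le1$. This gives
$$h\le\frac e\gamma\mathbb E_X\big[g^{-\delta}u(X)^{1-\gamma}\big],\qquad h^{\rm out}\le\frac e\gamma\mathbb E_X\big[g^{-\delta}w(X)^{1-\gamma}\big].$$
The first inequality holds with any map in place of $\rho^*$.

For functions $q\ge0$ and $W\ge1$, Hölder's inequality with weights $(\delta,1-\gamma,\gamma-\delta)$ gives
$$\mathbb E_X[g^{-\delta}q^{1-\gamma}]\le S^\delta(\mathbb E_X[qW])^{1-\gamma}(\mathbb E_XW^{-k})^{\gamma-\delta},\qquad k=\frac{1-\gamma}{\gamma-\delta}.\tag{7}$$
Here $S^\delta\le e$, and the last factor is omitted if $\gamma=\delta$.

(a) Take $W=1$ and $\gamma=1/(2+\log K)$. Then $h\le e^2(2+\log K)\le30\log K$.

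(b) Take $W=1$ and $\gamma=\max\{\delta,1/(2+\log(KT))\}$, and use $T^{\gamma-\delta}\le e$.

(c) If $s=1$, the claim follows from (a). Otherwise, put $\tau=\Delta_*s^{1/\beta}$ and $W=\max\{1,\Delta(X)/\tau\}$. (The case $s=0$ is trivial.) Then
$$u\le\mathbb E_X[u(X)W]\le\mathbb P(\Delta(X)<\tau)+r(\pi)/\tau\le2s.$$
Choose $1/\gamma=2+\log K+\min\{2\beta,\log S\}=O(\Lambda)$. If $\gamma=\delta$, then (7) finishes the proof. If not, then $\beta<\infty$ and $k\ge1/\gamma-1\ge2\beta$, so
$$\mathbb E_XW^{-k}\le\int_0^1\mathbb P\big(\Delta(X)<\tau y^{-1/k}\big)dy\le s\int_0^1y^{-\beta/k}dy\le2s.$$
Hence (7) gives $h\le e^2\gamma^{-1}(2s)^{1-\delta}$. ∎

### A.5 Self-bounding inequalities

**Lemma A.6.** Assume (1). Suppose that $z_t^i\le30s_t^\delta\min\{d,s_t/\lambda\}$ for some $\lambda\ge0$ and all $t$. Then, on every sample path and for every $\nu\in(0,1]$,
$$Q^i\le\frac\nu{100}\sum_tr_t+O\big(\mathfrak R_T(\nu\Delta_*,\lambda)\big).$$
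The hypothesis holds in each of the following cases:

- $\rho^*$ is inner, $i=\mathrm{in}$ and $\lambda\le\lambda(V)$.
- $\rho^*$ is inner, $i=\mathrm{out}$ and $\lambda=0$.
- $\delta=0$ and $\lambda=0$.

*Proof.* The three cases follow from Lemma A.1 and $u_t\le2s_t$.

For $j\ge1$, let $\sigma_j=2^{-j}$ and let $n_j$ count the rounds with $\sigma_j<s_t\le2\sigma_j$. These classes cover all rounds because $s_t>0$. Define
$$D=\nu\Delta_*,\qquad U_j=\Lambda\sigma_j\min\{d,\sigma_j/\lambda\},\qquad G_j=D\sigma_j^{1+1/\beta}.$$
By (6) and Lemma A.5(c), class $j$ contributes $O(\sqrt{n_jU_j})$ to $Q^i$. It contributes at least $n_jG_j$ to $\nu\sum_tr_t$. Maximizing over each $n_j\in[0,T]$ bounds $Q^i-\frac\nu{100}\sum_tr_t$ by an absolute constant times
$$\sum_j\min\Big\{\sqrt{TU_j},\frac{U_j}{G_j}\Big\}=\frac12\int_0^T\sum_j\sqrt{U_j/t}\;\mathbb 1\big\{G_j\le\sqrt{U_j/t}\big\}\,dt.$$
Since $U_{j+1}\le U_j/2$, the inner sum is at most four times its largest term. Any $j$ with a nonzero term satisfies
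$$\sigma_j\le1,\qquad\sigma_j\le\Big(\frac{d\Lambda}{D^2t}\Big)^{\frac\beta{2+\beta}},\qquad\sigma_j^{1/\beta}\le\Big(\frac\Lambda{\lambda D^2t}\Big)^{\frac12}.$$
Substitute the first two bounds into $U_j\le d\Lambda\sigma_j$ and the third into $U_j\le\Lambda\sigma_j^2/\lambda$. This bounds $\sqrt{U_j/t}$ by each of the three entries in $\mathfrak R_T(D,\lambda)$. When $\beta=\infty$, the third condition says that no term survives for $t>\Lambda/(\lambda D^2)$. ∎

The next lemma is the source of the new exponent. It shows that the span penalty gives the outer arms an effective gap $\tau$.

**Lemma A.7.** Assume (1) with $\beta<\infty$. Let $\rho^*$ be inner, $\varepsilon>0$ and $\tau=\frac12(\varepsilon\Delta_*^\beta)^{1/(1+\beta)}$. Then, on every sample path,
$$Q^{\rm out}\le\frac1{100}\sum_t(r_t+P_t)+O\Big(\frac{d\log(KT)\log T}\tau\Big).$$

*Proof.* We have $\tau\le1$ and $\tau\,\mathbb P(\Delta(X)<\tau)\le\varepsilon$. Thus $b=\tau\mathbb 1\{\Delta<\tau\}$ is feasible in (2), and
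$$P_t\ge\tau\,\mathbb E_X\big[w_t(X)\mathbb 1\{\Delta(X)<\tau\}\big].$$
Since $w_t(X)\le u_t(X)$, we also have $r_t\ge\tau\,\mathbb E_X[w_t(X)\mathbb 1\{\Delta(X)\ge\tau\}]$. Adding the two inequalities gives
$$r_t+P_t\ge\tau w_t.\tag{8}$$

For $1\le j\le\lceil\log_2T\rceil$, let $n_j$ count the rounds with $2^{-j}<w_t\le2^{1-j}$. By (6) and Lemmas A.1 and A.5(b), their contribution to $Q^{\rm out}$ is
$$O\Big(\sqrt{n_j2^{-j}d\log(KT)}\Big)\le\frac\tau{100}n_j2^{-j}+O\Big(\frac{d\log(KT)}\tau\Big).$$
The remaining rounds have $w_t\le1/T$ and contribute $O(\sqrt{d\log(KT)})$. Sum over $j$ and apply (8). ∎

## Appendix B. Proofs of Theorems 4.1–4.4

### B.1 Proof of Theorem 4.1

Fix $x$ and let $\Phi_t(L)=\min_p\{\langle L,p\rangle+\psi_t(p)\}$. Apply the optimality condition for $\pi_t$, and then Lemma A.4 to each arm with $B=g^{-\delta}B_t^{i(a,x)}$. The lemma applies because $\eta_ty_t\ge\eta_t\widehat\ell_t\ge-1/6$. We obtain
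$$\Phi_t(L_t)\ge\Phi_t(L_{t-1})+\langle y_t,\pi_t\rangle-3\sum_a\eta_t\pi_ty_t^2.$$
We also have $\Phi_t(L_{t-1})\ge\Phi_{t-1}(L_{t-1})+\psi_t(\pi_t)-\psi_{t-1}(\pi_t)$ and $\Phi_T(L_T)\le L_T(\rho(x))$. Telescoping gives
$$\sum_t\big(\langle y_t,\pi_t\rangle-y_t(\rho(x))\big)\le\underbrace{3\sum_{t,a}\eta_t\pi_ty_t^2}_{\text{stability}}+\underbrace{\sum_t(\psi_{t-1}-\psi_t)(\pi_t)-\Phi_0(0)}_{\text{penalty}}.$$
Set $x=X$, independent of the run, and take expectations. Lemma A.2 ensures integrability. Write $Q=Q^{\rm in}+Q^{\rm out}$ and note that $\mathbb E_X\sum_{t,a}\eta_t\pi_tv_t=Q$.

*Penalty term.* By (4) and Lemma A.5(a), its expectation is at most $\mathbb EQ+24\cdot30\log K$.

*Stability term.* Lemma A.3 gives $\mathbb E_ty_t^2\le6v_t+2b_t\mathbb 1\{\text{outer}\}$. Since $\eta_t\le1/24$, the expectation is at most $18\,\mathbb EQ+\frac14\mathbb E\sum_tP_t$.

*Left side.* The shift $\langle m_t,\theta_t\rangle$ is common to all arms and cancels. By Lemma A.3, the expectation is at least
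$$R_T(\rho)-6\,\mathbb EQ+\mathbb E\sum_tP_t-\mathbb E\sum_tb_t(X)\mathbb 1\{\rho(X)\text{ is outer}\}.$$
The last expectation is at most $\varepsilon T$, and it vanishes if $\rho$ is inner. Combining the three estimates proves the theorem. ∎

### B.2 Proof of Theorem 4.2

Inequality (6) with $I=[T]$ and Lemmas A.1 and A.5(a) give $Q^i\le2\sqrt{120\,dT\log K}$. By Theorem 4.1, every $\mathsf{Base}(V,\varepsilon)$ with $\varepsilon\le T^{-1/2}$ has regret $O(\sqrt{dT\log K}+\log K)$. The term $\log K$ is absorbed because the regret is also at most $2T$.

For Algorithm 1, apply this bound conditionally on Steps 1–2 and add $2n$. ∎

### B.3 Proof of Theorem 4.4

All arms are inner. Theorem 4.1 and the self-bounding constraint give
$$R_T=(1+\nu)R_T-\nu R_T\le1440\log K+\mathbb E\Big[50Q^{\rm in}-\nu\sum_tr_t\Big]+\nu C.$$
Apply Lemma A.6 with $\lambda=\lambda_*$. ∎

### B.4 Proof of Theorem 4.3

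Let $R_n$ be the regret of Step 1. Theorem 4.4 with $C=0$ and $\nu=1$ gives
$$R_n=O\big(\log K+\mathfrak R_n(\Delta_*,\lambda_*)\big).\tag{9}$$

**Regret given $\widehat V$.** Let $R'$ be the regret of Step 3 conditional on Steps 1–2. With conditional expectations and sums over Step 3, we have $R'\ge\mathbb E\sum_tr_t$.

Substitute Lemma A.6 with $\nu=1$, or Lemma A.7, for each $Q^i$ in Theorem 4.1 with $\rho=\rho^*$. The resulting multiples of $\mathbb E\sum_tr_t$ total at most $R'/2$ and move to the left side. The coefficient of $\sum_tP_t$ stays negative. Using Lemma A.6 for both groups gives
$$R'=O\big(\log K+\mathfrak R_T(\Delta_*,0)+\varepsilon T\big)\quad\text{if }\delta=0,\tag{10}$$
$$R'=O\big(\log K+\mathfrak R_T(\Delta_*,\lambda_*)\big)\quad\text{if }\widehat V\supseteq V_*.\tag{11}$$
For (11), note that $\lambda_*>0$ forces $\widehat V=\mathbb R^d$, and hence $Q^{\rm out}=0$. Using Lemma A.6 for the inner group and Lemma A.7 for the outer group gives
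$$R'=O\big(\mathfrak R_T(\Delta_*,\lambda_+)+d\log(KT)\log(T)/\tau\big)\quad\text{if }\widehat V=V_*.\tag{12}$$
In all cases, $R'=O(\sqrt{dT\log K})$ by Appendix B.2.

Part (iii) follows from (9) and (10).

**Probability that $\widehat V\not\supseteq V_*$.** Let $\bar u$ be the value of $u$ for $\bar\pi$. Since $r$ is affine, $\mathbb E\,r(\bar\pi)\le R_n/n$. Lemma A.5(c) and Markov's inequality give
$$\mathbb P(\bar u>\lambda_+/2)\le\frac{R_n}{n\Delta_*}\Big(\frac4{\lambda_+}\Big)^{1+1/\beta}.$$

Let $U$ be any subspace that does not contain $V_*$. There is $\xi\perp U$ with $\xi^\top\Sigma_*\xi=1$. By the definition of $\lambda_+$, we have $\langle\phi^*(X),\xi\rangle^2\le1/\lambda_+$ almost surely. Hence
$$1=\mathbb E_X\langle\phi^*,\xi\rangle^2\le\mathbb P(\phi^*(X)\notin U)/\lambda_+.$$
When $\bar u\le\lambda_+/2$, each draw in Step 2 therefore leaves $U$ with probability at least $\lambda_+/2$.

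Form $d$ consecutive blocks of $\lfloor N/d\rfloor$ draws. If $\widehat V\not\supseteq V_*$, then $\dim\widehat V<d$. Some block must then fail to enlarge a current span that does not contain $V_*$. Consequently,
$$p_1:=\mathbb P(\widehat V\not\supseteq V_*)\le\frac{R_n}{n\Delta_*}\Big(\frac4{\lambda_+}\Big)^{1+1/\beta}+d\,e^{-\lfloor N/d\rfloor\lambda_+/2}.$$
Since $n\ge\sqrt T$ and $N\ge\log^2T$, this event contributes
$$O\big(p_1\sqrt{dT\log K}\big)=O_*(R_n+1)\tag{13}$$
to the regret. Part (ii) follows from (9), (11) and (13).

**Probability that $\widehat V\not\subseteq V_*$.** Now let $\beta<\infty$. By (5), (9) and $\Lambda\le\log K+\beta$, we have $R_n=O_*(n^{1/(2+\beta)})=O_*(T^{1/(4+2\beta)})$. Almost surely, a sampled feature leaves $V_*$ only if its arm differs from $\rho^*(X)$. The union bound, Lemma A.5(c) and Jensen's inequality give
$$\mathbb P(\widehat V\not\subseteq V_*)\le N\,\mathbb E\bar u\le2N\Big(\frac{R_n}{n\Delta_*}\Big)^{\frac\beta{1+\beta}}=O_*\big(NT^{-\frac\beta{4+2\beta}}\big).$$
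By (5) and (11), the event $\widehat V\supsetneq V_*$ contributes $O_*(NT^{(2-\beta)/(4+2\beta)})$.

**Combining the cases.** Since $\lambda_+>0$, we have $\mathfrak R_T(\Delta_*,\lambda_+)=O_*(T^{(1-\beta)/2}+\log T)$. Together with (12) and (13), this gives
$$R_T\le O\Big(\frac{d\log(KT)\log T}\tau\Big)+O_*\Big(T^{\frac{1-\beta}2}+\log T+T^{\frac1{4+2\beta}}+NT^{\frac{2-\beta}{4+2\beta}}\Big).$$
Every exponent in the second term is below $1/(2+2\beta)$. Indeed,
$$\frac1{2+2\beta}-\frac{1-\beta}2=\frac{\beta^2}{2(1+\beta)},\qquad\frac1{2+2\beta}-\frac{2-\beta}{4+2\beta}=\frac{\beta^2}{2(1+\beta)(2+\beta)}.$$
This proves part (i). The last difference is at least $1/12$ for $\beta\ge1$, which justifies the alternative choice of $N$ in Section 4.3. ∎

## Appendix C. Proof of Theorem 4.5

**Construction.** Let $c=\min\{2\Delta_*,1/8,2^{-1/\beta}\}$, $\tau_0=1/2$, and $\tau_j=c^{j!}$ for $j\ge1$. The contexts are $j=0,1,2,\dots$, with probabilities
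$$g(j)=\tfrac14\big(\tau_j/(2\Delta_*)\big)^\beta\quad(j\ge1),\qquad g(0)=1-\sum_{j\ge1}g(j).$$
We have $\tau_{j+1}\le\tau_j/4$ for $j\ge0$ and $g(j+1)\le g(j)/2$ for $j\ge1$. In particular, $g(0)\ge1/2$. Set
$$\phi(1,j)=(0,0),\qquad\phi(2,j)=(\tau_j,1),\qquad\theta^{(0)}=(1,0),\qquad\theta^{(k)}=(1,-2\tau_k)\quad(k\ge1).$$
Losses take values in $\{-1,1\}$ with the prescribed means, all of which lie in $[-1/2,1/2]$.

**Margin condition.** The gap at context $j$ is $\tau_j$ under $\theta^{(0)}$ and $|\tau_j-2\tau_k|$ under $\theta^{(k)}$. In every case it is at least $\tau_j/2$. Context $0$ has gap at least $1/4>\Delta_*$. For $\tau\le\Delta_*$, every instance therefore satisfies
$$\mathbb P(\Delta(X)\le\tau)\le\sum_{j\ge1:\,\tau_j\le2\tau}g(j)\le\tfrac12(\tau/\Delta_*)^\beta.$$

**The algorithm must distinguish $\theta^{(0)}$ from $\theta^{(k)}$.** Take
$$T=T_k=\Big\lceil\big(4M/(g(k)\tau_k)\big)^{1/(1-\alpha)}\Big\rceil.$$
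Let $\mathbb P_0,\mathbb P_k$ be the laws of the interaction under the two coefficients, and let $R^{(0)},R^{(k)}$ be the regrets. At context $k$, the two instances have opposite optimal arms and the same gap $\tau_k$. Since $X_t$ is independent of the past,
$$\begin{aligned}2MT^\alpha\ge R^{(0)}+R^{(k)}&\ge g(k)\tau_k\sum_t\big(\mathbb E_{\mathbb P_0}\pi_t(2\mid k)+\mathbb E_{\mathbb P_k}\pi_t(1\mid k)\big)\\&\ge Tg(k)\tau_k\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_k)\big).\end{aligned}$$
Our choice of $T$ ensures $Tg(k)\tau_k\ge4MT^\alpha$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\ge1/2$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge1/2$.

**The cost of distinguishing them.** Arm 1 contributes nothing to the divergence. For laws on $\{-1,1\}$ with means $\mu$ and $\mu'$, we have $\mathrm{KL}\le\chi^2=(\mu-\mu')^2/(1-\mu'^2)$. Each pull of arm 2 therefore contributes at most $6\tau_k^2$.

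Under $\theta^{(0)}$, a pull of arm 2 at a context $j\le k$ costs at least $\tau_k$. Contexts $j>k$ appear at most $2Tg(k+1)$ times in expectation. The chain rule for the divergence yields
$$\frac12\le6\tau_k^2\Big(\frac{R^{(0)}}{\tau_k}+2Tg(k+1)\Big),\qquad\text{so}\qquad R^{(0)}\ge\frac1{12\tau_k}-2T_k\tau_kg(k+1).$$
As $k\to\infty$, we have $T_k\asymp\tau_k^{-(1+\beta)/(1-\alpha)}$ and $g(k+1)\asymp\tau_k^{(k+1)\beta}$, with constants independent of $k$. The subtracted term therefore tends to zero, while $1/\tau_k\asymp T_k^{(1-\alpha)/(1+\beta)}$. This proves the theorem. ∎
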